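# No Complete Second-Derivative Test for Local Covering Exists for 23 or More Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a search for the Pareto optima of $F:\mathbb R^N\to\mathbb R^n$, a singular point can be discarded if $F$ carries each of its neighborhoods onto a neighborhood of its value. Dallas gave a second-derivative test for this "local covering" when $n=2$ and asked for analogues when $n>2$. We show that, for each fixed $n\ge23$ and unrestricted $N$, no algorithm recognizes exactly those second-order Taylor polynomials that guarantee local covering.

From an integer polynomial $p$ we compute a homogeneous quadratic map $Q_p$ into $\mathbb R^n$. If $p$ has no integer zero, every $C^2$ map with second-order Taylor polynomial $Q_p$ covers locally at the origin. If $p$ has an integer zero, adding a suitable term of arbitrarily high degree puts the origin on the boundary of the range. The least degree of such a term has no computable bound in terms of $N$. For $n\ge24$, the undecidability holds at rank-1 singular points satisfying Dallas's three hypotheses.

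## 0. Introduction.

We ask how far a second-derivative test for singular values can be carried as the number $n$ of criteria grows. Following Dallas [8], we say that $F(\xi^0)$ is *locally covered from* $\xi^0$ iff it is interior to $F(U)$ for every neighborhood $U$ of $\xi^0$. Otherwise, the range is *folded* there. Only the second alternative can occur at a Pareto optimum.

Theorem 4.1 of [8] treats a rank-1 singular point $\xi^0$ of a sufficiently smooth map into $\mathbb R^2$, under three hypotheses:

- **H.1.** $\xi^0$ lies on an imbedded $C^1$ arc of rank-1 singular points.
- **H.2.** $F$ imbeds this arc.
- **H.3.** $\mathrm D^2F(\xi^0;\nu)\ne0$ for every nonzero $\nu$ in the nullspace of $\mathrm DF(\xi^0)$.

One inspects the eigenvalues of a single quadratic form. Definiteness implies folding, and indefiniteness implies local covering. The first problem listed in [8, Section 7] is to obtain such results for $n>2$.

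The folding half of the test has an elementary counterpart for homogeneous quadratic maps with $N>n$ (Proposition 1.1). The covering half behaves very differently. Our main result, Theorem 4.1, reduces Hilbert's tenth problem to the question whether 23 given Hessians at a rank-0 point guarantee local covering. Consequently, every algorithmically verifiable sufficient condition, even one using derivatives of some higher fixed order, overlooks cases that the second derivatives already settle (Theorem 5.1). Theorem 5.2 shows that the perturbation needed to produce a fold can be of uncomputably large degree.

Several sufficient conditions are known for general $n$. The quadratic part may have a regular zero (Avakov [4]; see also [1, Chapter 20]), or all its nontrivial scalar combinations may have index at least the corank [1, Chapter 20]. Arutyunov and Zhukovskiy [2] give a condition based on topological degree, and study whether surjectivity of a quadratic map survives perturbation.

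On the computational side, Bullo, Cortés, Lewis, and Martínez [6] ask how to test a quadratic map for surjectivity. Schaefer and Štefankovič [14] show that surjectivity of polynomial maps between products of lines and intervals is $\forall\exists\mathbb R$-complete. These problems, like local covering by any one polynomial map, are decidable by Tarski's theorem. For fixed $n$, one can even decide in polynomial time whether a homogeneous quadratic map has a nontrivial zero [5]. A derivative test differs in that it makes an assertion about *all* maps with the given derivatives.

The closest earlier result known to us is that of Franek and Krčál [10]. They prove it undecidable whether every continuous map within a prescribed distance of a given piecewise-linear map has a zero. Here there is no prescribed distance, the perturbations are smooth higher-order terms at one point, and the data are a fixed number of quadratic forms.

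The encoding of Diophantine equations by cup products is due to Čadek, Krčál, Matoušek, Vokřínek, and Wagner [7]. Manin and Weinberger [12] applied it to vector bundles, through the requirement that a characteristic class be a square. We also borrow the twistor fibration [3], the Lyapunov–Schmidt reduction, and the lifting to a paraboloid used in computational geometry [9]. Our contribution is the realization of the resulting obstruction by 23 quadratic forms, in such a way that it alone decides the covering question.

Section 1 fixes the definitions. Section 2 gives a sufficient condition for local covering in terms of a vector bundle, and Section 3 prepares the bundle that we need. The construction occupies Section 4, and its consequences Section 5. Two examples appear in Section 6. An auxiliary fact about polytopes is proven in Appendix A.

## 1. Jets that force covering or folding.

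Throughout, $B_r$ is the closed ball of radius $r$ about the origin, and a *quadratic map* is a map whose components are homogeneous quadratic forms.

**Definitions.** A *jet* is a polynomial map $J:\mathbb R^N\to\mathbb R^n$ of degree at most 2 with $J(0)=0$. A *realization* of $J$ is a $C^2$ map, defined near $0$, whose second-order Taylor polynomial at $0$ is $J$. The jet *forces covering* iff $0$ is locally covered from $0$ by every realization. It *forces folding* iff this is so for no realization.

We use two facts from logic.

- **Tarski [15].** The truth of first-order sentences about the ordered field $\mathbb R$, with rational coefficients, is decidable.
- **Davis–Putnam–Robinson–Matiyasevich [13].** The set of integer polynomials having no integer zero is not recursively enumerable. That is, no algorithm halts on exactly those polynomials.

The following elementary observation is included for comparison. By Tarski's theorem, its condition is decidable.

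**Proposition 1.1.** *Let $N>n$. A quadratic map $Q:\mathbb R^N\to\mathbb R^n$ forces folding iff it vanishes only at $0$ and is not surjective.*

*Proof.* Suppose that $Q$ vanishes only at $0$. If $Q$ omits $y$, then the image of the unit sphere is at a positive distance from the closed ray through $y$. For any realization $F$, the vector $F(\xi)/|\xi|^2$ is therefore off that ray for small $\xi\neq0$, and the range is folded. If $Q$ is surjective, then $Q$ itself covers locally, because $|Q(\xi)|\ge c|\xi|^2$ for some $c>0$.

Suppose instead that $Q(e)=0$ with $|e|=1$. Choose a linear surjection $A:\mathbb R^N\to\mathbb R^n$ with $Ae=0$, and put $F(\xi):=Q(\xi)+(\xi\cdot e)^2A\xi$. Then
$$F(\tau e)=0,\qquad \mathrm DF(\tau e)=\tau\big(\mathrm DQ(e)+\tau A\big).$$
Some $n\times n$ minor of this matrix is a nonzero polynomial in $\tau$. Thus $F$ has regular zeros arbitrarily near $0$, and covers locally. □

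## 2. A sufficient condition for local covering.

A singular zero, taken alone, may disappear under a small perturbation. It may nevertheless be impossible to remove a whole family of them at once.

**Definitions.** A *family of zeros* of a jet $J$ is a continuous map $\psi:K\to J^{-1}\{0\}$, with $K$ a compact metric space, along which $\mathrm DJ$ has constant rank. The spaces $\big(\operatorname{range}\mathrm DJ(\psi(u))\big)^\perp$, $u\in K$, then form a vector bundle over $K$, the *cokernel bundle*. Up to isomorphism, it is independent of the inner product used in $\mathbb R^n$. The family is *obstructed* iff every continuous section of this bundle vanishes somewhere.

**Lemma 2.1.** *Suppose that $J$ has an obstructed family of zeros. There are $R,\varepsilon>0$ such that every $C^1$ map $G:B_R\to\mathbb R^n$ with $|G-J|\le\varepsilon$ and $\|\mathrm DG-\mathrm DJ\|\le\varepsilon$ has a zero.*

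*Proof.* Let $A_u:=\mathrm DJ(\psi(u))$, and let $A_u^+$ be its Moore–Penrose inverse. Since the rank is constant, $A_u^+$ is continuous in $u$, so $\|A_u^+\|\le M$ for some $M>0$. Choose $\delta\in(0,1]$ such that
$$\|\mathrm DJ(\psi(u)+\eta)-A_u\|\le\frac1{4M}\qquad\text{for } u\in K,\ |\eta|\le\delta.$$
Set $R:=1+\max|\psi|$ and $\varepsilon:=\delta/(4M)$. Given $G$, define
$$T_u(\eta):=A_u^+\big(A_u\eta-G(\psi(u)+\eta)\big)\qquad\text{for }\eta\in B_\delta.$$
Then $\|\mathrm DT_u\|\le\frac12$ and $|T_u(0)|\le\delta/4$. Hence $T_u$ is a contraction of $B_\delta$, and its fixed point $\eta(u)$ is continuous in $u$.

Since $\eta(u)$ lies in the range of $A_u^+$, we have $A_u^+A_u\eta(u)=\eta(u)$. The fixed-point equation therefore reduces to
$$A_u^+G(\psi(u)+\eta(u))=0.$$
The nullspace of $A_u^+$ is $(\operatorname{range}A_u)^\perp$. Thus $u\mapsto G(\psi(u)+\eta(u))$ is a continuous section of the cokernel bundle, and must vanish somewhere. □

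**Theorem 2.1.** *Let the quadratic map $Q$ have an obstructed family of zeros.*

*(i.) Let $Q'$ be $Q$, or any quadratic map sufficiently near $Q$. Every realization $F$ of $Q'$ satisfies $F(B_r)\supset B_{cr^2}$ for some $c>0$ and all small $r>0$. In particular, $Q'$ forces covering and is surjective.*

*(ii.) The jet $\widehat Q(\tau,\xi):=(\tau+|\xi|^2,\,Q(\xi))$ on $\mathbb R\times\mathbb R^N$ forces covering.*

*Proof.* (*i*). Take $R$ and $\varepsilon$ from Lemma 2.1, and let $Q'$ be within $\varepsilon/3$ of $Q$ in $C^1(B_R)$. The maps $F_r(\xi):=r^{-2}F(r\xi)$ converge to $Q'$ in $C^1(B_R)$ as $r\to0$. For small $r$ and $|y|\le\varepsilon/3$, the lemma gives a zero of $F_r-y$. That is, $F(B_{Rr})\supset B_{\varepsilon r^2/3}$. Surjectivity follows by taking $F=Q'$ and using homogeneity.

(*ii*). If $\psi$ is the given family, then $u\mapsto(-|\psi(u)|^2,\psi(u))$ is a family of zeros of $\widehat Q$ with the same cokernel bundle. For a realization $F$ of $\widehat Q$, the maps $r^{-2}F(r^2\tau,r\xi)$ converge to $\widehat Q$ in $C^1$ on every ball. The argument for (*i*) now applies. □

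## 3. A bundle whose sections solve Diophantine equations.

Let $\mathbb H$ denote the quaternions, acting on $\mathbb H^2$ from the right. Let $\mathfrak s$ be the 10-dimensional real space of skew-Hermitian matrices
$$v=\begin{pmatrix}\alpha&\beta\\-\bar\beta&\gamma\end{pmatrix},\qquad \alpha,\gamma\in\operatorname{Im}\mathbb H,\quad\beta\in\mathbb H.$$
We give it the inner product $\langle v,v'\rangle:=\operatorname{Re}\operatorname{tr}(v^*v')$, which is invariant under unitary changes of basis. For $t\in\mathbb R$ and $u'=(u_1,q)\in\mathbb R\times\mathbb H=\mathbb R^5$, put
$$z(t,u'):=\begin{pmatrix}t+u_1&q\\ \bar q&t-u_1\end{pmatrix},\qquad L(t,u')v:=z(t,u')\,v+v\,z(t,u').$$
Then $L(t,u')$ maps $\mathfrak s$ into itself, and $L(t,u')v$ is bilinear in $(t,u')$ and $v$. For $u'\ne0$, define
$$E_{u'}:=\big(\operatorname{range}L(|u'|,u')\big)^\perp\subset\mathfrak s.$$
This space depends only on $u'/|u'|\in S^4$.

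**Lemma 3.1.** *The spaces $E_{u'}$ form a vector bundle $E$ of rank 3 over $S^4$. The total space of its unit-sphere bundle is homeomorphic to $\mathbb{CP}^3$.*

*Proof.* For $|u'|=1$, the matrix $z(0,u')$ is Hermitian, has trace zero, and has square $I$. Hence $\frac12z(1,u')$ is the orthogonal projection onto a quaternionic line. Let $\ell(u')$ be its kernel. Every line arises as $\ell(u')$ for exactly one $u'\in S^4$, since $I-2P$ has the form $z(0,u')$ whenever $P$ is the orthogonal projection onto a line.

Choose an orthonormal basis of $\mathbb H^2$ whose second vector $e$ spans $\ell(u')$. In this basis $z(1,u')=\operatorname{diag}(2,0)$, and
$$L(1,u')\begin{pmatrix}\alpha&\beta\\-\bar\beta&\gamma\end{pmatrix}=\begin{pmatrix}4\alpha&2\beta\\-2\bar\beta&0\end{pmatrix}.\tag{3.1}$$
So $L(1,u')$ has constant rank 7, and $E_{u'}=\{e\gamma e^*\mid\gamma\in\operatorname{Im}\mathbb H\}$.

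Every imaginary unit quaternion has the form $g\,\mathrm i\,\bar g$ with $|g|=1$, and $g\,\mathrm i\,\bar g=\mathrm i$ iff $g\in\mathbb C$. Thus $e\mapsto(e\mathbb H,\;e\,\mathrm i\,e^*)$ maps $S^7$ continuously onto the unit-sphere bundle. Its fibers are the orbits of the unit complex numbers, so the total space is $S^7/S^1=\mathbb{CP}^3$. □

The projection $\pi:\mathbb{CP}^3\to S^4$ is the twistor fibration. We use integer cohomology, and refer to [11] for the standard facts. In the Gysin sequence
$$H^1(S^4)\to H^4(S^4)\xrightarrow{\ \pi^*\ }H^4(\mathbb{CP}^3)\to H^2(S^4),$$
the outer groups vanish. So if $\kappa$ generates $H^2(\mathbb{CP}^3)$, there is a generator $\omega$ of $H^4(S^4)$ with $\pi^*\omega=\kappa^2$. We fix this $\omega$.

**Lemma 3.2.** *Let $X$ be a finite complex of dimension at most 4, and let $f:X\to S^4$ be continuous. Then $f^*E$ has a nowhere-vanishing section iff $f^*\omega=c^2$ for some $c\in H^2(X)$.*

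*Proof.* A nowhere-vanishing section exists iff $f=\pi\circ g$ for some continuous $g:X\to\mathbb{CP}^3$. In that case $f^*\omega=(g^*\kappa)^2$.

Conversely, suppose that $f^*\omega=c^2$. The class $c$ is induced by a map into $\mathbb{CP}^\infty=K(\mathbb Z,2)$. By cellular approximation, $c=g^*\kappa$ for some $g:X\to\mathbb{CP}^3$, and then $(\pi\circ g)^*\omega=f^*\omega$. Hopf's theorem states that maps from a complex of dimension at most 4 into $S^4$ are homotopic iff they induce the same map on $H^4$. Hence $f$ is homotopic to $\pi\circ g$, and the homotopy lifting property gives a lift of $f$. □

Write points of $\mathbb R^9$ as $u=(u',u'')\in\mathbb R^5\times\mathbb R^4$, and set $\Omega:=\{u\mid u'\ne0\}$. We now regard $E$ as a bundle over $\Omega$, with fiber $E_{u'}$ at $u$.

**Proposition 3.1.** *From an integer polynomial $p$ one can compute a finite simplicial complex $K\subset\Omega$, with rational vertices, such that $E$ has a nowhere-vanishing section over $K$ iff $p$ has an integer zero.*

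*Proof.* *Step 1: quadratic equations.* Introduce an unknown for each intermediate result in the evaluation of $p$. This replaces $p=0$ by a system of equations of degree at most 2. Make them homogeneous of degree 2 with one more unknown, and add the equation saying that its square is 1. After multiplication by 2, we have a system
$$\sum_{i,j}A^{(k)}_{ij}c_ic_j=b_k,\qquad k=1,\dots,l,\tag{3.2}$$
with symmetric integer matrices $A^{(k)}$ and integers $b_k$. It is solvable in integers iff $p=0$ is.

*Step 2: a complex.* Fix a rational 5-simplex $\Delta\subset\mathbb R^5$ containing $B_1$, and identify $\partial\Delta$ radially with $S^4$. We seek a finite simplicial complex $X$ of dimension at most 4, a simplicial map $f:X\to\partial\Delta$, and bases $\{\theta_i\}$ of $H^2(X)$ and $\{\mu_k\}$ of $H^4(X)$, such that
$$\theta_i\theta_j=\sum_kA^{(k)}_{ij}\mu_k,\qquad f^*\omega=\sum_kb_k\mu_k.\tag{3.3}$$

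To see that these exist, take a wedge of 2-spheres, one for each unknown. For each $k$, attach a 4-cell along
$$\sum_iA^{(k)}_{ii}\eta_i+\sum_{i<j}A^{(k)}_{ij}[\iota_i,\iota_j],$$
where $\eta_i$ is the Hopf map into the $i$th sphere and $[\iota_i,\iota_j]$ is the Whitehead product of two inclusions. With the appropriate sign conventions, the cup products are those in (3.3). This is the classical computation of [16], also used in [7]. Collapsing the 2-skeleton and mapping the $k$th resulting 4-sphere with degree $b_k$ gives $f$. A finite CW complex is homotopy equivalent to a finite simplicial complex of the same dimension [11, Theorem 2C.5], and $f$ can be made simplicial by subdivision and homotopy.

For any proposed complex, simplicial map, and representing cocycles, the requirements can be checked by linear algebra over $\mathbb Z$. An exhaustive search therefore finds suitable data. By (3.3), the equation $\big(\sum c_i\theta_i\big)^2=f^*\omega$ is precisely (3.2).

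*Step 3: an imbedding.* To each vertex $a$ of $X$ assign a rational point $u(a)\in\mathbb R^9$ with $|u'(a)-f(a)|<1$, choosing these points in general position. Since $\dim X\le4$, linear extension imbeds $X$ as a complex $K\subset\mathbb R^9$. On $K$ we have $|u'-f|<1\le|f|$. Hence $K\subset\Omega$, and $u'$ is homotopic to $f$ in $\mathbb R^5\setminus\{0\}$. Thus $E|K\cong f^*E$, and Lemma 3.2 completes the proof. □

## 4. The construction with 23 quadratic forms.

**Theorem 4.1.** *Let $n\ge23$. There is an algorithm that assigns to each integer polynomial $p$ an integer $N>n$ and a quadratic map $Q_p:\mathbb R^N\to\mathbb R^n$, with rational coefficients, having the following properties.*

*(i.) If $p$ has no integer zero, then $Q_p$ has an obstructed family of zeros. Thus $Q_p$, and every quadratic map sufficiently near it, forces covering.*

*(ii.) If $p$ has an integer zero, then for every sufficiently large $k$ there is a homogeneous polynomial map $H$ of degree $k$ such that $(Q_p+H)(\mathbb R^N)$ omits an open ray issuing from $0$. Thus $0$ lies on the boundary of the range of $Q_p+H$.*

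**Remark.** The topology of the complex $K$ becomes arbitrarily complicated as $p$ varies, while the number of forms must stay fixed. We achieve this by cutting a neighborhood of $K$ out of a paraboloid with a convex polytope. Each additional vertex of the polytope costs one variable and no equation.

*Proof of Theorem 4.1.* We first take $n=23$. Let $K$ be given by Proposition 3.1, and put $\lambda(u):=(u,|u|^2)\in\mathbb R^{10}$. By Proposition A.1, we can compute rational points $a_1,\dots,a_m\in\mathbb R^{10}$, with convex hull $\Pi$, such that:

- (*a*) the vectors $(1,a_i)$ span $\mathbb R^{11}$;
- (*b*) there are continuous positive functions $x_i(u)$ on $K$ with $\sum_ix_i(u)^2(1,a_i)=(1,\lambda(u))$;
- (*c*) the compact set $Y:=\lambda^{-1}(\Pi)$ lies in an open set $U\subset\Omega$ that deformation retracts onto $K$.

The variables are $s,t,w\in\mathbb R$, $u\in\mathbb R^9$, $v\in\mathfrak s$, and $x\in\mathbb R^m$, so $N=22+m\ge33$. Define
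$$Q_p(s,t,w,u,v,x):=\begin{pmatrix}L(t,u')v\\[2pt] t^2-|u'|^2\\[2pt] st-w^2\\[2pt] (s^2,\,su,\,|u|^2)-\sum_{i=1}^m x_i^2\,(1,a_i)\end{pmatrix}\in\mathfrak s\times\mathbb R\times\mathbb R\times\mathbb R^{11}.\tag{4.1}$$
There are $10+1+1+11=23$ components, each a quadratic form with rational coefficients.

(*i*). For $u\in K$, let $\psi(u)$ be the point with this $u$ and with
$$s=1,\qquad t=|u'|,\qquad w=|u'|^{1/2},\qquad v=0,\qquad x_i=x_i(u).$$
Then $\psi$ is continuous, and $Q_p(\psi(u))=0$ by (*b*).

We determine the range of $\mathrm DQ_p(\psi(u))$. Variations of $x$ affect only the fourth block of (4.1), and yield all of $\mathbb R^{11}$, by (*a*) and the positivity of the $x_i$. Variations of $w$ yield the third block, since $w>0$. Variations of $t$ then yield the second, since $t>0$. Finally, because $v=0$, the first block has nonzero derivative only with respect to $v$, and $v$ occurs in no other block. Hence
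$$\operatorname{range}\mathrm DQ_p(\psi(u))=\operatorname{range}L(|u'|,u')\times\mathbb R^{13}.$$
So $\psi$ is a family of zeros with cokernel bundle $E|K$. If $p$ has no integer zero, this family is obstructed by Proposition 3.1, and Theorem 2.1 applies.

(*ii*). Now $E$ has a nowhere-vanishing section over $K$. By (*c*), it has one over $U$. Restricting and normalizing, we get a continuous map $\sigma:Y\to\mathfrak s$ with $\sigma(u)\in E_{u'}$ and $|\sigma(u)|=1$. The Weierstrass theorem gives a polynomial map $h:\mathbb R^9\to\mathfrak s$ with $|h-\sigma|<1$ on $Y$. Therefore
$$\langle h(u),\sigma(u)\rangle>0\qquad\text{for } u\in Y.\tag{4.2}$$
For any $k\ge\max\{3,\deg h\}$, the map
$$H:=\big(s^kh(u/s),\,0,\,0,\,0\big)$$
is a homogeneous polynomial of degree $k$. We claim that $Q_p+H$ omits $\big(0,0,0,\varrho(1,a_1)\big)$ for every $\varrho>0$.

Suppose that this value is taken. The fourth block reads
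$$(s^2,su,|u|^2)=\varrho(1,a_1)+\sum_ix_i^2(1,a_i).$$
Its first coordinate shows that $s\ne0$. Put $\hat u:=u/s$. Division by $s^2$ expresses $\lambda(\hat u)$ as a convex combination of the $a_i$, so $\hat u\in Y$.

The second and third blocks give $t^2=|u'|^2$ and $st\ge0$, whence $t/s=|\hat u'|$. The first block now becomes
$$s\,L(|\hat u'|,\hat u')v+s^kh(\hat u)=0.$$
Take the inner product with $\sigma(\hat u)$. The first term contributes zero, by the definition of $E$. The second does not, by (4.2). This contradiction proves the claim.

For $n>23$, append $n-23$ components $y_jy_j'$ in new variables. In (*i*), extend $\psi$ by $y_j=1$ and $y_j'=0$, which leaves the cokernel bundle unchanged. In (*ii*), append zeros to $H$ and to the omitted ray. □

## 5. Limits on the discrimination of singular values.

**Theorem 5.1.** *Fix $n$, and let the dimension of the domain be arbitrary.*

*(i.) If $n\ge23$, the set of rational quadratic maps into $\mathbb R^n$ that force covering is not recursively enumerable. In particular, it is undecidable.*

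*(ii.) If $n\ge24$, the same is true of the rational jets into $\mathbb R^n$ of the form $(\tau+|\xi|^2,Q(\xi))$, with $Q$ quadratic. This holds even if only realizations satisfying (H.1)–(H.3) at the origin are admitted.*

*(iii.) For any fixed $k\ge2$, both statements remain true if one admits only polynomial realizations having no terms of degrees $3,\dots,k$.*

*Proof.* By Theorem 4.1, $Q_p$ forces covering iff $p$ has no integer zero. This gives (*i*).

For (*ii*), take $Q_p$ with $n-1$ components. If $p$ has no integer zero, then $\widehat{Q}_p$ forces covering by Theorem 2.1.*ii*. Otherwise, the realization
$$F(\tau,\xi):=\big(\tau+|\xi|^2,\ Q_p(\xi)+H(\xi)\big)$$
omits an open ray issuing from $0$. The line $\xi=0$ consists of rank-1 singular points, and $F(\tau,0)=(\tau,0)$, so (H.1) and (H.2) hold. The nullspace of $\mathrm DF(0)$ is $\{\tau=0\}$. On it, the first component of the second differential is $2|\xi|^2$, so (H.3) holds as well.

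Statement (*iii*) follows by choosing the degree of $H$ greater than $k$. □

**Remarks.** (1.) Call an algorithm *sound* if it accepts only jets that force covering. It may run forever on other inputs. By Theorem 5.1, every sound algorithm misses infinitely many of the $Q_p$ that force covering. The same is true of any effectively listed infinite collection of sound algorithms. By Theorem 4.1.*i*, the missed maps are interior points of the set of quadratic maps that force covering.

(2.) For polynomial realizations, this determines the exact logical complexity. The existence of a folded realization of a given degree is decidable by Tarski's theorem, so the jets having a folded polynomial realization are recursively enumerable. Theorem 4.1 then shows that recognizing them is equivalent to the halting problem, for every $n\ge23$.

For $n=2$, the proof of covering in [8] makes use of the persistence of surjectivity under perturbation of the quadratic part [8, Proposition A.4]. With more criteria such persistence is insufficient, even when combined with covering by all polynomial realizations up to a very large degree.

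**Theorem 5.2.** *Let $n\ge23$, and let $g:\mathbb N\to\mathbb N$ be computable. There are an $N$ and a rational quadratic map $Q:\mathbb R^N\to\mathbb R^n$ such that:*

*(i.) every quadratic map sufficiently near $Q$ is surjective;*

*(ii.) every polynomial realization of $Q$ of degree at most $g(N)$ covers $0$ locally from $0$;*

*(iii.) some polynomial realization of $Q$ has $0$ on the boundary of its range.*

*Proof.* For a given rational $Q$, the conjunction of (*i*) and (*ii*) is a first-order sentence that can be computed from $Q$ and $g(N)$. Its truth is therefore decidable. By Theorems 4.1 and 2.1, it is true for $Q_p$ whenever $p$ has no integer zero. If it were false whenever $p$ has an integer zero, Hilbert's tenth problem would be decidable. So it holds for some $Q_p$ for which $p$ has an integer zero. For this map, Theorem 4.1.*ii* gives (*iii*). □

## 6. Examples.

**Example 6.1.** The covering mechanism can be seen without any polytope. Define $Q:\mathbb R^{17}\to\mathbb R^{12}$ by
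$$Q(t,w,u',v):=\big(L(t,u')v,\ \ t^2-|u'|^2,\ \ t^2-w^2\big).$$
The points with $t=w=|u'|=1$ and $v=0$ form a family of zeros over $S^4$, with cokernel bundle $E$. Since $H^2(S^4)=0$, the class $\omega$ is not a square. Lemma 3.2 and Theorem 2.1 show that $Q$ forces covering.

The index condition recalled in the Introduction fails, because the last component has index 1. Nor does $Q$ have a regular zero. At a zero with $t=0$, the differential of the last component vanishes. At a zero with $t\ne0$, we may normalize $t=1$ and use the basis of (3.1), in which $v=\operatorname{diag}(0,\gamma)$. The lower right entry of the variation of $zv+vz$ is then a real multiple of $\gamma$, and these multiples cannot fill $\operatorname{Im}\mathbb H$.

**Example 6.2.** For the single equation $c^2=b$, one may take $X=\mathbb{CP}^2$ in Section 3, with $f$ of degree $b$. Formula (4.1) then yields, for each integer $b$, a quadratic map into $\mathbb R^{23}$ that forces covering precisely when $b$ is not a perfect square.

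## 7. Conclusion.

Sufficient conditions for local covering can be extended to many criteria, and Theorem 2.1 is one such extension. However, no algorithm extracts all the information carried by the second derivatives when $n\ge23$, or under (H.1)–(H.3) when $n\ge24$. Our argument leaves three questions open.

(1.) What is the least number of criteria for which undecidability occurs? We do not claim that 23 is optimal.

(2.) The maps $Q_p$ have nontrivial zeros, and (H.3) was secured by passing to a rank-1 point. Is it decidable whether a quadratic map *without* nontrivial zeros forces covering?

(3.) Our construction lets $N$ grow with $p$. For fixed $N$ and $n$, is the set of jets that force covering semialgebraic?

## Appendix A. Cutting a paraboloid with a polytope.

We retain the notation $\lambda(u)=(u,|u|^2)$ and $\Omega=\{u\in\mathbb R^9\mid u'\ne0\}$.

**Proposition A.1.** *From a nonvoid finite simplicial complex $K\subset\Omega$ with rational vertices, one can compute rational points $a_1,\dots,a_m\in\mathbb R^{10}$ having properties (a), (b), and (c) of Section 4.*

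*Proof.* Take a rational cube containing $K$ in its interior. Triangulate it rationally so that $K$ and the part of $\{u'=0\}$ in the cube are subcomplexes. This can be done effectively by cutting along finitely many rational hyperplanes and subdividing the resulting cells. After a barycentric subdivision, every simplex whose vertices lie in $K$ belongs to $K$.

Let $U$ be the union of the open stars of the vertices lying in $K$. It is an explicitly given open semialgebraic set, with $K\subset U\subset\Omega$. Shrinking to zero the barycentric coordinates of the vertices outside $K$, and renormalizing, gives a deformation retraction of $U$ onto $K$.

Suppose that $\lambda(u)=\sum_j\beta_j\lambda(u^j)$ is a convex combination with all $u^j\in K$. Then
$$\sum_j\beta_j|u^j-u|^2=\sum_j\beta_j|u^j|^2-|u|^2=0,$$
so $u\in K$. Hence the compact convex hull of $\lambda(K)$ is disjoint from the closed set $\lambda(\mathbb R^9\setminus U)$, and is at a positive distance from it. Consequently, there is a polytope $\Pi$, with rational vertices $a_1,\dots,a_m$, such that
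$$\lambda(K)\subset\operatorname{int}\Pi,\qquad\lambda^{-1}(\Pi)\subset U.$$
Both inclusions are decidable by Tarski's theorem, so an exhaustive search finds such a $\Pi$. They imply (*a*) and (*c*).

Each interior point of $\Pi$ is a convex combination of all the $a_i$ with positive weights. By (*a*), such weights extend continuously, remaining positive, to a neighborhood of the point. A partition of unity combines these local choices over $\lambda(K)$. The square roots of the resulting weights satisfy (*b*). □
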